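# When Can Value Functions Find the Subgroups? Sharp Limits for Policy Learning from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning for a heterogeneous population must decide which individuals to pool. The P4L method of Miao, Shahbaba and Qu decides by maximizing a pessimistic value over policies and latent variables, and one of its local maximizers attains the oracle regret rate. We ask whether that maximizer can be singled out. First, global maximization does not find it. For tabular models with a common, fully covering design, $K$ subgroups, discount factor $\gamma$ and values in $[-1,1]$, the worst-case limiting regret of the global maximizers is exactly $2\gamma(K-1)/(K-\gamma)$. Second, changing the objective helps only in exceptional cases. Among all functions of the cluster sizes and fitted Q-functions, a consistent one exists if and only if $\gamma=0$, or $K=2$ and $\gamma\le 1/3$. As $\gamma\to1$, every such function ranks some clustering with nearly the largest possible regret at least as high as the true one. For subgroups of nearly equal size, the critical discount factor has order $1/K$.

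## 1 Introduction

Offline reinforcement learning (RL) is often applied to people who respond differently to the same actions. One trajectory may be too short to support a policy of its own, while one policy for everyone can serve some people badly. A common compromise is to posit a few latent subgroups and learn a policy for each. The learner must then decide whose data to pool.

Existing methods make this decision in different ways. Chen, Song and Jordan (2024) fuse individual Q-function coefficients by a penalty. Kausik, Tan and Tewari (2023) cluster trajectories by their estimated transition laws, and Kausik et al. (2024) use such clusters for off-policy evaluation. Bi et al. (2026) survey the area.

The Penalized Pessimistic Personalized Policy Learning (P4L) method of Miao, Shahbaba and Qu (2025), cited below as MSQ, tests Bellman residuals only after pooling. It chooses the latent variables, together with the policies, to maximize a pessimistic estimate of the average value. With $N$ trajectories of length $T$, MSQ prove that some local maximizer has regret of order $(NT)^{-1/2}$, up to logarithms. Their proof locates that maximizer by means of the true subgroups, and it makes no claim about the other maximizers.

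There are two natural ways to strengthen this guarantee. One could prove it for the global maximizer. Failing that, one could rank the local maximizers by some other function of the fitted Q-functions. We determine how far each approach can go, even with unlimited data.

For the first, we compute the exact worst-case regret (Theorem 1). It is zero for contextual bandits, positive for every $\gamma>0$, and approaches the full range of values as $\gamma\to1$. In the extremal example the true clustering has the lowest objective of all clusterings.

For the second, we classify all pairs $(K,\gamma)$ for which a consistent ranking exists (Theorem 2). With two subgroups, the distance between the fitted Q-functions works for $\gamma\le1/3$, and no ranking works above $1/3$. With three or more subgroups, no ranking works for any $\gamma>0$. The proofs construct cycles of populations in which a wrong clustering of each population has exactly the same fit as the true clustering of the next.

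Several ingredients have precedents. Jin et al. (2022) relate federated RL to an averaged Markov decision process (MDP) and bound the resulting bias. Our coupling bound is akin to the tight simulation lemma of Lobel and Parr (2024). These works concern fixed models, whereas P4L chooses which average to form. Maximizing over labels is known to cause inconsistency when each unit has little data (Bryant and Williamson, 1978), but the failure here persists as $T\to\infty$. Deriving rewards from prescribed values is the shaping device of Ng, Harada and Russell (1999). Excluding an objective function by a cycle is a classical argument in revealed preference (Houthakker, 1950). We know of no earlier analysis of the global P4L maximizer, and of no earlier discount threshold for clustering by value functions.

Section 2 sets up the model, and Section 3 describes the methods under study. Section 4 states the results and Section 5 discusses their scope. The Supplementary Material contains the proofs.

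## 2 Preliminaries

### 2.1 Notations

Write $[K]=\{1,\dots,K\}$. For functions, $\|\cdot\|$ is the supremum norm. For a policy $\pi$ and a kernel $P$, put $Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a)$ and $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

### 2.2 Frameworks

The MDPs in a population share finite spaces $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in[0,1)$ and an initial law $\nu$. Rewards lie in $[-1,1]$. For an MDP $M=(P,r)$, the value of a stationary policy is $J_M(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tR_t$, so regret is at most 2. The optimal Q-function is the fixed point of the $\gamma$-contraction $\mathcal T_MQ=r+\gamma P\max_aQ(\cdot,a)$. If $d_M^\pi$ is the normalized discounted visitation law, then every $Q$ satisfies (MSQ, Lemma 1)

$$J_M(\pi)-(1-\gamma)\mathbb E_\nu Q(S,\pi)=\mathbb E_{d_M^\pi}\{R+\gamma Q(S_+,\pi)-Q(S,A)\}.\tag{1}$$

A *population* has $K\ge2$ subgroups with proportions $p_k>0$. Subgroup $k$ has MDP $M^k=(P^k,r^k)$, value $J^k$, optimal value $J^k_*$ and optimal Q-function $Q^k$. We observe $T$ transitions from each of $N$ individuals. Throughout, populations satisfy the following condition.

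**Assumption 1 (Common design).** The trajectories are independent, stationary and exponentially $\beta$-mixing with common constants. All individuals use the same behavior policy and have the same stationary state–action law $\bar d$, with $\min\bar d>0$.

Thus our negative results cannot be attributed to poor coverage or to subgroups being treated differently.

A *clustering* is a nonnegative $K\times K$ matrix $m$ with $\sum_lm_{lk}=p_k$. Its entry $m_{lk}$ is the mass of subgroup $k$ placed in cluster $l$. Cluster $l$ has size $q_l=\sum_km_{lk}$ and, if nonempty, composition $x_l=(m_{lk}/q_l)_k$. The true clustering is $\operatorname{diag}(p)$, up to the order of the clusters.

Under Assumption 1, a transition drawn at random from a cluster of composition $x$ follows the *pooled MDP*

$$M_x=\Big(\sum_kx_kP^k,\ \sum_kx_kr^k\Big).$$

Write $J_x$, $Q_x$ and $\mathcal T_x$ for its value, optimal Q-function and Bellman operator. In $M_x$ the subgroup is redrawn at every step, whereas a real individual keeps one subgroup forever.

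**Lemma 1.** For every composition $x$ and policy $\pi$,

$$\Big|J_x(\pi)-\sum_kx_kJ^k(\pi)\Big|\le\Gamma(x):=2\gamma\sum_k\frac{x_k(1-x_k)}{1-\gamma x_k},\tag{2}$$

$$\Big\|Q_x-\sum_kx_kQ^k\Big\|\le\gamma\sum_kx_k\|Q_x-Q^k\|.\tag{3}$$

The function $\Gamma$ is concave. Its maximum, attained at the uniform composition, is

$$\Gamma_*=\frac{2\gamma(K-1)}{K-\gamma}.$$

## 3 Methods

### 3.1 Pessimistic Learning with Latent Variables

P4L gives individual $i$ a latent variable $u^i$ in a compact convex set $\mathcal U$. It uses classes $\mathcal Q$, $\mathcal F$ and $\Pi$ of Q-functions, weights and policies that take $u^i$ as an argument. Write $Q_i=Q(\cdot\,;u^i)$, and similarly $f_i$ and $\pi_i$. Define

$$\widehat\Phi(Q,f,\pi,\mathbf u)=\frac1{NT}\sum_{i,t}f_i(S_t^i,A_t^i)\{R_t^i+\gamma Q_i(S_{t+1}^i,\pi_i)-Q_i(S_t^i,A_t^i)\}$$

and $\Omega=\{Q\in\mathcal Q:\max_{f\in\mathcal F}\widehat\Phi\le\alpha\}$. After division by $N$, the P4L objective is

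$$\min_{Q\in\Omega}\frac{1-\gamma}N\sum_i\mathbb E_\nu Q_i(S,\pi_i)-\frac\mu N\sum_i\min_{l\in[K]}\|u^i-v^l\|_2^2.\tag{4}$$

It is maximized over *admissible* triples $(\pi,\mathbf u,\mathbf v)$, meaning that $\Omega$ is nonempty and the centroids $v^l\in\mathcal U$ are at least $\Delta$ apart.

A *global solution* is any sequence of admissible triples whose objective is within $o(1)$ of the supremum. Its regret is the average loss of value when each individual follows $\pi_i$ in his or her own MDP. For compact convex $\mathcal Q$, the minimax theorem shows that the Lagrangian dual of MSQ has the same objective, so our results also cover the dual.

The following example shows why (4) can favor a wrong clustering.

**Example 1.** Let $0<h<\Gamma_*$. The states are $o,1,\dots,K,*$, evaluation starts at $o$, and the actions are *stay* and *enter*.

- At $o$, *stay* pays $h-\gamma$ and remains there. *Enter* pays 0 and sends subgroup $k$ to state $k$.
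- At state $k$, under either action, subgroup $k$ receives $-1$ and remains there. Every other subgroup receives $+1$ and moves to $*$.
- State $*$ is absorbing and pays $+1$.

For every individual, staying is worth $h-\gamma$ and entering is worth $-\gamma$. In the pooled MDP, however, a trapped subgroup is soon replaced by one that can leave. Entering is then worth $-\gamma+\Gamma(x)$, so a well-mixed cluster reports a value that none of its members can attain.

### 3.2 Value-Based Criteria

With unlimited data, fitting a Q-function to each cluster produces the unordered list

$$F(m)=\{(q_l,Q_{x_l}):q_l>0\},$$

which we call the *fit*. Each cluster receives a greedy policy $\pi_l$ for $Q_{x_l}$, with ties broken by any fixed rule. The resulting regret is

$$\operatorname{Reg}(m)=\sum_{l,k}m_{lk}\{J_*^k-J^k(\pi_l)\}.$$

**Definition 1.** A *criterion* is a real function $H$ of the fit. It may also depend on $\mathcal S,\mathcal A,\gamma,\nu$ and $\bar d$. It is *consistent* for $(K,\gamma)$ if, in every population with these parameters, $m\mapsto H(F(m))$ has a maximizer and all its maximizers have zero regret.

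The limit of P4L is the criterion $\sum_lq_l(1-\gamma)\mathbb E_\nu\max_aQ_{x_l}(S,a)$. Other examples are the value of the worst cluster and the between-cluster variance of the Q-functions. The latter is the analogue of the splitting rule of Athey, Tibshirani and Wager (2019). Definition 1 requires neither additivity nor continuity.

## 4 Theory

### 4.1 Assumptions

For P4L itself we use classes rich enough to exclude misspecification.

**Assumption 2 (Saturated classes).** The classes are compact and uniformly Lipschitz in $u$. They satisfy $\|Q\|\le(1-\gamma)^{-1}$ and $\|f\|\le C$, where $C\ge1/\min\bar d$. At every $\Delta$-separated tuple $\mathbf v$, their slices range over all $K$-tuples of functions obeying these bounds and all $K$-tuples of stationary policies.

For example, let $\mathcal U$ be the probability simplex in $\mathbb R^K$, let $\Delta=\sqrt2$, and let all functions be linear in $u$. Then $\mathcal Q$ is convex and Assumptions 1–4 of MSQ hold. Their Theorem 3 therefore supplies a local maximizer with the oracle regret rate.

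**Remark 1.** Steps 1–4 in the proof of that theorem use the true labels only to obtain a $Q$ with $\max_f\widehat\Phi\le\alpha/4$. Under Assumption 2 every labeling has such a $Q$, by Lemma 3 below. Hence, with their tuning, every labeling carries a local maximizer, and choosing among these is a choice of clustering.

### 4.2 Regret of Global Solutions

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $N,T,\mu\to\infty$ and $\alpha\to0$, at arbitrary rates.

(a) Every global solution has regret at most $\Gamma(p)+o_p(1)\le\Gamma_*+o_p(1)$.

(b) For every $\varepsilon>0$ there is a population with equal proportions in which, with probability tending to one, every global solution has regret at least $\Gamma_*-\varepsilon$.

(c) For arbitrary proportions, put $\bar q=\min\{1,\,2(1-\max_kp_k)/(1-\gamma)\}$. Then $\Gamma(p)\le2\gamma\bar q$. In some population with these proportions, every global solution has regret at least $\gamma\bar q/16$ with probability tending to one.

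Thus "local" cannot be replaced by "global" in Theorems 3 and 4 of MSQ, whatever vanishing uncertainty level is used. For $K=3$ and $\gamma=0.8$, the worst-case regret is $16/11$, about 73% of the range of values.

Part (c) shows that, for $\gamma$ near one, a minority of proportion $1-\gamma$ is enough to cause constant average regret. When $\bar q<1/6$, ignoring heterogeneity altogether has zero limiting regret in the same example.

### 4.3 Selecting a Clustering by Other Criteria

**Theorem 2.** Let $K\ge2$ and $0\le\gamma<1$.

(a) A consistent criterion exists if and only if $\gamma=0$, or $K=2$ and $\gamma\le1/3$.

(b) In all other cases there is $c=c(K,\gamma)>0$ with the following property. For every upper semicontinuous criterion, some population has a clustering with regret at least $c$ that scores at least as high as every clustering with regret below $c$.

(c) Let $\varepsilon>0$ and let $\gamma$ be close enough to one. For every criterion, some population has a clustering with regret at least $2-\varepsilon$ that scores at least as high as the true clustering.

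Part (b) is a lower bound that is uniform over criteria. Part (c) says that, at long horizons, no criterion reliably prefers the true clustering even to a nearly worst one.

The negative half of (a), and part (b), reduce to a geometric question suggested by (3).

**Definition 2.** A *configuration* is a list $(p_k,z_k)_{k\in[K]}$ of positive masses at distinct points of a normed space. A *move at index $l$* takes amounts $m_l=p_l$ and $m_k\in[0,p_k)$ for $k\ne l$. It reduces each $p_k$, $k\neq l$, by $m_k$ and replaces $(p_l,z_l)$ by $(\sum_km_k,z')$. The new point must satisfy

$$\Big\|z'-\sum_kx_kz_k\Big\|<\gamma\sum_kx_k\|z'-z_k\|,\qquad x_k=\frac{m_k}{\sum_{k'}m_{k'}}.\tag{5}$$

A *cycle* is a finite sequence of moves that restores the initial configuration and includes a move at every index.

**Lemma 2.** If a cycle exists, then no criterion is consistent and the conclusion of Theorem 2(b) holds. The populations involved can have proportions arbitrarily close to the normalized masses in the cycle.

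Exact averaging reduces the variance of a configuration and so cannot cycle. Inequality (5) lets the new point deviate from the average, and Theorem 2 determines when these deviations can undo the reduction.

For $K\ge3$ and small $\gamma$, our cycle uses a very small subgroup. The next result treats subgroups of comparable size.

**Theorem 3.** Fix $0<p_0<1/K$, and require consistency only on populations with $\min_kp_k\ge p_0$. A consistent criterion exists if $\gamma<p_0/(2-p_0)$. None exists if $\gamma>\sin\{\pi/(2K)\}$.

As $p_0\uparrow1/K$, these bounds place the critical discount factor between $1/(2K-1)$ and $\pi/(2K)$.

### 4.4 Criteria with Additional Diagnostics

One might also inspect each cluster's mean squared Bellman residual,

$$\sigma_x^2(s,a)=\mathbb E\big[\{R+\gamma\max_{a'}Q_x(S_+,a')-Q_x(s,a)\}^2\mid s,a\big],$$

or the visitation ratios that the weights of P4L represent.

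**Theorem 4.** (a) Theorem 2(a) remains true when the fit also includes the functions $\sigma_{x_l}^2$.

(b) If $K=2$ and $\gamma>1/\sqrt2$, no criterion is consistent even when the fit includes both $\sigma_{x_l}^2$ and the ratios $d_{M_{x_l}}^\pi/\bar d$ of all greedy policies $\pi$.

## 5 Discussion

The good local solution of MSQ cannot in general be found by solving their problem globally. For $\gamma>1/3$ it also cannot be recognized by any criterion built from cluster sizes, fitted Q-functions and squared residuals.

These are lower bounds for a class of methods. They are not information-theoretic, since a long trajectory identifies its subgroup in our examples. For instance, suppose $\Omega$ allows a separate weight function for each individual. Applying (1) individually puts the first term of (4) within $\alpha+O_p(T^{-1/2})$ of the true average value. The true labels remain admissible with probability tending to one if $\alpha\sqrt T\to\infty$, so global solutions become consistent as $\alpha\to0$. This repair relies on each individual's own coverage, which P4L was designed to avoid.

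Our positive results use the common design in Assumption 1, while the negative ones extend to any larger model. The constant in Theorem 2(b) is small and has not been optimized. We have not determined the exact threshold in Theorem 3 for $K\ge3$, or whether visitation ratios help when $K=2$ and $1/3<\gamma\le1/\sqrt2$.

# Supplementary Material

## S.1 Proofs of Theoretical Results

We use three auxiliary results from Section S.2. Lemma 3 gives the limit of P4L. Lemma 4 adds one action to any collection of MDPs so that Assumption 1 holds. Lemma 5 is a converse to (3).

### S.1.1 Proof of Lemma 1

Generate a trajectory of $M_x$ by drawing independent labels $k_0,k_1,\dots$ from $x$ and using $M^{k_t}$ at time $t$. Let $r_{kt}$ be the mean reward at time $t$ in $M^k$ under $\pi$. The event $k_0=\dots=k_t=k$ has probability $x_k^{t+1}$, and given this event the reward at time $t$ has mean $r_{kt}$.

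Hence the mean reward at time $t$ in $M_x$ is within $1-\sum_kx_k^{t+1}$ of $\sum_kx_k^{t+1}r_{kt}$. The same is true of $\sum_kx_kr_{kt}$. The left side of (2) is therefore at most

$$2(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1-\sum_kx_k^{t+1}\Big)=\Gamma(x).\tag{S1}$$

This series is concave and symmetric in $x$, so it is largest at the uniform composition.

Since $\mathcal T_x=\sum_kx_k\mathcal T_{M^k}$, we have

$$Q_x-\sum_kx_kQ^k=\sum_kx_k(\mathcal T_{M^k}Q_x-\mathcal T_{M^k}Q^k).$$

Contraction gives (3). ∎

### S.1.2 Proof of Theorem 1

For a clustering $m$ and cluster policies $\pi=(\pi_l)$, put

$$W(m,\pi)=\sum_lq_lJ_{x_l}(\pi_l),\qquad\bar J(m,\pi)=\sum_{l,k}m_{lk}J^k(\pi_l).$$

By Lemma 3, rounding a global solution gives a pair $(\hat m,\hat\pi)$ with $W(\hat m,\hat\pi)\ge W(m,\pi)-o_p(1)$ for every fixed $(m,\pi)$. The regret of the solution is $\sum_kp_kJ_*^k-\bar J(\hat m,\hat\pi)+o(1)$.

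**Step 1: The upper bound.** Comparison with the true clustering gives $W(\hat m,\hat\pi)\ge\sum_kp_kJ_*^k-o_p(1)$. By (2) and concavity, $W-\bar J\le\sum_lq_l\Gamma(x_l)\le\Gamma(p)$. This proves (a). The lower bounds are trivial at $\gamma=0$, so assume $\gamma>0$.

**Step 2: The population.** Take Example 1 and add the action $b$ of Lemma 4, with the kernel given there but with reward $-1$. Assumption 1 then holds, and $b$ changes the state with probability at most $\theta$.

Call the model *ideal* if $b$ never changes the state. By coupling, every value in every pooled MDP differs from its ideal counterpart by at most $e=2\theta/(1-\gamma)$. Policies that avoid $b$ have the same values in both models.

In the ideal model, entering has true value $-\gamma$ under any continuation. In $M_x$, the reward at time $t\ge1$ after entering is $-1$ whenever $k_0=\dots=k_t$. If $b$ is avoided, it is $+1$ otherwise. By (S1), entering has pooled value at most $-\gamma+\Gamma(x)$, with equality if $b$ is avoided.

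**Step 3: Global solutions enter.** Suppose a policy enters from $o$ with probability $w$, and put $\rho=w/(1-\gamma+\gamma w)$. By the Bellman equation at $o$, its ideal value is a convex combination. The value of entering has weight $\rho$, and the remaining weight falls on a mean reward of at most $h-\gamma$. Let $\bar\rho$ be the size-weighted average of $\rho$ over the fitted clusters. Then

$$W(\hat m,\hat\pi)\le h-\gamma+\bar\rho(\Gamma_*-h)+e,\qquad\bar J(\hat m,\hat\pi)\le h-\gamma-\bar\rho h+e.$$

Compare with a clustering in which one cluster of size $q$ and composition $x$ enters and everyone else stays. Its pooled value is $h-\gamma+q\{\Gamma(x)-h\}$. Since $J_*^k\ge h-\gamma$, the regret is at least

$$h\,\frac{q\{\Gamma(x)-h\}-e}{\Gamma_*-h}-e-o_p(1).\tag{S2}$$

For (b), take $q=1$ and $x$ uniform. Choose $h$ close to $\Gamma_*$, and then $\theta$ small.

**Step 4: Unequal proportions.** Let $p_1$ be the largest proportion. The inequalities $(1-p_k)/(1-\gamma p_k)\le1$ and $\sum_kp_k(1-p_k)\le2(1-p_1)$ give $\Gamma(p)\le2\gamma\bar q$.

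Form a cluster from all of subgroups $2,\dots,K$ and enough of subgroup 1 to reach size $\bar q$. Every entry of its composition is at most $(1+\gamma)/2$. Hence $(1-x_k)/(1-\gamma x_k)\ge1/(2+\gamma)$, and $\Gamma(x)\ge2\gamma/3$. Take $h=\gamma/3$. As $\Gamma_*\le2\gamma$, expression (S2) is at least $\gamma\bar q/15-O(\theta)-o_p(1)$, which proves (c).

For small $\theta$, staying is optimal in each subgroup, and every cluster can attain the same value by staying. The true clustering therefore has the lowest limiting objective. If $\bar q<1/6$ in (c), then $\Gamma(p)<h$, so staying is also optimal in $M_p$. ∎

### S.1.3 Proof of Lemma 2

**Step 1: From points to Q-functions.** We may assume that all amounts $m_k$ are positive. Indeed, if there are $n_l$ moves at $l$, add $\varepsilon/n_l$ to every $m_k$, $k\ne l$, in each of them. Each index then gives and receives the same extra mass over the cycle. For small $\varepsilon$, all strict inequalities persist. Normalize the total mass to one.

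Choose a norming linear functional of norm one for each of the finitely many nonzero vectors that occur inside a norm in (5). Let $\mathcal S$ consist of these functionals and their negatives, and view a point $z$ as the function $z(s)=s(z)$. Then (5) holds in the supremum norm, and

$$\max_s(z'-z_k)(s)=-\min_s(z'-z_k)(s)=\|z'-z_k\|.$$

Rescale so that all points have norm at most one. Choose $\eta\in(0,1]$ smaller than the slack in every instance of (5).

Let $\nu$ be uniform, and let $\mathcal A_0$ contain one action $a_z$ for each point $z$ of the cycle. Define

$$Q_z(s,a)=\tfrac1{10}\{z(s)-\eta\,\mathbf 1(a\ne a_z)\}.$$

Then $\|Q_z\|\le1/5$ and $\max_aQ_z=z/10$. For each move, the functions $Q_{z_k}$ and $Q_{z'}$ satisfy condition (S7) of Lemma 5.

We realize them by that lemma and then apply Lemma 4 with $\varepsilon=1/2$. The Q-value of the added action is a fixed continuous function of the other Q-values, so we may identify fits with their restrictions to $\mathcal A_0$. All populations obtained in this way share $\mathcal S,\mathcal A,\nu$ and $\bar d$.

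**Step 2: No criterion is consistent.** Number the moves cyclically by $j$. Let $F_j=(p_{jk},Q_{jk})_k$ list the masses and Q-functions before move $j$. In the population realizing that move, the true clustering has fit $F_j$. The clustering that pools the amounts $m_k$ and leaves the remainders separate has fit $F_{j+1}$.

Define the impurity of a clustering by $\iota(m)=\sum_l(q_l-\max_km_{lk})$. Each subgroup has its own optimal action $a_k$, which is better than every other action by at least $\eta/20$ at every state. Identity (1) with $Q=Q^k$ gives

$$J_*^k-J^k(\pi)=\mathbb E_{d^\pi_{M^k}}\{\max_aQ^k(S,a)-Q^k(S,A)\}\ge\frac{(1-\gamma)\eta}{20}\Pr{}_{\nu,\pi}(A_0\ne a_k).$$

The probabilities $\Pr_{\nu,\pi}(A_0=a_k)$ sum to at most one. Consequently

$$\operatorname{Reg}(m)\ge\frac{(1-\gamma)\eta}{20}\,\iota(m).\tag{S3}$$

Only the true clustering has zero impurity. A consistent criterion would therefore satisfy $H(F_j)>H(F_{j+1})$ for every $j$, which is impossible around a cycle.

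**Step 3: A bound uniform over criteria.** Put

$$\tau_{jk}=1+\min\{t\ge0:\text{move }j+t\text{ is at index }k\}.$$

For $\varrho>0$, let $U_j$ be the compact set of lists $(q_k,Q_k)_k$ with

$$\sum_kq_k=1,\qquad|q_k-p_{jk}|\le\varrho,\qquad\|Q_k-Q_{jk}\|\le\varrho\,\tau_{jk}.$$

An upper semicontinuous $H$ attains its maximum over $\bigcup_jU_j$ at some $F=(q_k,Q_k)_k$. Say $F\in U_{j+1}$, and let move $j$ be at index $l$.

Consider proportions $p_{jk}$, with Q-function $Q_k$ for subgroup $k\ne l$ and $Q_{jl}$ for subgroup $l$. Let $m^\circ$ keep mass $q_k$ of each subgroup $k\ne l$ separate and pool everything else. Take $\varrho$ small, depending only on the cycle. Then the pooled amounts are bounded below, all Q-functions have norm at most $1/4$, and the action gaps are at least $\eta/20$. Condition (S7) also still holds, with $Q'=Q_l$. Lemmas 5 and 4 give a population in which $F(m^\circ)=F$ and (S3) holds.

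Now let $m$ be a clustering of this population with impurity $\iota<\min_kp_{jk}$. Every subgroup is then the largest part of one cluster, and we number the clusters accordingly. The size of cluster $k$ is within $\iota$ of $p_{jk}$, and $1-x_{kk}\le\iota/(p_{jk}-\iota)$. On $\mathcal A_0$, rewards are bounded by $1/2$ and subgroup Q-functions by $1/4$, so

$$\|Q_{x_k}-Q^k\|\le\frac{\|\mathcal T_{x_k}Q^k-Q^k\|}{1-\gamma}\le\frac{1-x_{kk}}{1-\gamma}.$$

Thus there is $\iota_0>0$, depending only on the cycle, such that $\iota(m)<\iota_0$ puts $F(m)$ within $\varrho$ of the true fit.

We have $\tau_{jl}=1$. For $k\ne l$ we have $\tau_{jk}=\tau_{j+1,k}+1$ and $Q_{jk}=Q_{j+1,k}$. It follows that $F(m)\in U_j$, and hence $H(F(m))\le H(F(m^\circ))$.

Decrease $\iota_0$ below the lower bound on the pooled amounts, so that $\iota(m^\circ)\ge\iota_0$. By (S3), the claim holds with $c=(1-\gamma)\eta\iota_0/20$. ∎

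### S.1.4 Proof of Theorem 2

**Step 1: Consistent criteria.** If $\gamma=0$, then (2) shows that the P4L criterion equals $\sum_kp_kJ_*^k-\operatorname{Reg}(m)$. It is therefore consistent.

For general $\gamma$, put $w(x)=\sum_{k,k'}x_kx_{k'}\|Q^k-Q^{k'}\|$ and $e(x)=\|Q_x-\sum_kx_kQ^k\|$. By (3) and the triangle inequality, $e(x)\le\gamma\{e(x)+w(x)\}$. Hence

$$e(x)\le\frac\gamma{1-\gamma}\,w(x).\tag{S4}$$

Let $K=2$ and $\gamma\le1/3$. Take $H=\|Q_{x_1}-Q_{x_2}\|$, with $H=0$ if a cluster is empty. Put $D=\|Q^1-Q^2\|$, and let $y\ge y'$ be the fractions of subgroup 1 in the two clusters. Since $2\gamma/(1-\gamma)\le1$, (S4) gives

$$H\le D\{y-y'+y(1-y)+y'(1-y')\}=D\{1-(1-y)^2-y'^2\}.$$

If $D>0$, the true clustering is the unique maximizer. If $D=0$, every clustering has zero regret.

**Step 2: A cycle for $K=2$ and $\gamma>1/3$.** Choose a number $x\in(0,1)$ with $\gamma(1+2x)>1$. For odd $n$, define an $n$-periodic sequence by

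$$D_j=1-\frac{2(1-x)}{1-x^n}\,x^j,\qquad0\le j<n.$$

Then $D_j-xD_{j-1}$ equals $-(1-x)$ when $n$ divides $j$, and $1-x$ otherwise. As $n\to\infty$, we have $D_{n-1}\to1$ and $D_{n-1}-D_0\to2(1-x)$.

Define $g_0=0$ and $g_{j+1}-g_j=(-1)^jD_j$. The increments change sign after $n$ steps, so $g$ has period $2n$. Let $z_j=(g_{j+s})_{s=1}^{2n}$, with the supremum norm. Since

$$g_{j+1}-xg_{j-1}-(1-x)g_j=(-1)^j(D_j-xD_{j-1}),$$

we obtain

$$\|z_{j+1}-xz_{j-1}-(1-x)z_j\|=1-x,$$

$$\|z_{j+1}-z_j\|\ge D_{n-1},\qquad\|z_{j+1}-z_{j-1}\|\ge D_{n-1}-D_0.$$

Start with mass $x$ at $z_{j-1}$ and mass 1 at $z_j$. Pool the first mass with $1-x$ of the second, and take $z'=z_{j+1}$. The left side of (5) is $1-x$. The right side is at least $\gamma(1-x)(2x+1)-o(1)$, which is larger for large $n$. The move leaves mass $x$ at $z_j$ and mass 1 at $z_{j+1}$, so $2n$ moves form a cycle.

**Step 3: A cycle for $K\ge3$ and $\gamma>0$.** Work in the complex plane, first with $K=3$. Choose an integer $n>\pi/\gamma$ and put $t=2/(2^n-1)$. Start with the (mass, point) pairs

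$$(2^n,\ 1),\qquad(2^n+1,\ -1),\qquad(1,\ -1-t).$$

Make $n$ moves at the third index. In each, pool its mass, currently at $z$, with an equal mass taken from the point 1, and set

$$z'=1+\tfrac12(z-1)e^{i\pi/n}.$$

The left side of (5) is at most $\pi|z-1|/(2n)$. The right side is at least $\gamma|z-1|/2$, so these moves are valid. The intermediate points are not real, so the three points remain distinct. Since $(2+t)2^{-n}=t$, we arrive at

$$(1,\ 1),\qquad(2^n+1,\ -1),\qquad(2^n,\ 1+t).$$

Next move at the first index, adding mass 1 from $-1$ and mass $2^n-1$ from $1+t$. Because $(2^n-1)t=2$, the weighted average is exactly 1. Thus $z'=1$ is valid, and the result is

$$(2^n+1,\ 1),\qquad(2^n,\ -1),\qquad(1,\ 1+t).$$

This is the initial configuration reflected through the origin. The reflected moves complete the cycle.

For $K>3$, put unit masses at $K-3$ distinct points $y\in(-1,1)$. Begin with a move at each $y$, taking $\varepsilon(1+y)$ from the point 1 and $\varepsilon(1-y)$ from the point $-1$. The average is $y$, so $z'=y$ is valid. Return these amounts during the two moves at $\pm1$. For small $\varepsilon$, all moves remain valid.

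Together with Lemma 2, Steps 1–3 prove (a) and (b).

**Step 4: Regret close to 2.** Take $K=2$ and a small $\varepsilon>0$, and put $\lambda=1-2\varepsilon$. On seven states $e_\pm$, $h_\pm$ and $y_a$, $a\in\mathbb Z_3$, define

$$z_j(e_\pm)=\pm1,\qquad z_j(h_\pm)=\pm(-1)^j(1-\varepsilon),\qquad z_j(y_a)=\begin{cases}\lambda,&a\equiv j\pmod3,\\-\lambda,&\text{otherwise.}\end{cases}$$

Population $j$ has subgroups indexed by $k=j-1$ and $k=j$, with masses proportional to $\varepsilon$ and 1. As in Step 2, the mixed cluster gives them weights $x_{j-1}=\varepsilon$ and $x_j=1-\varepsilon$. There are three actions, which have no effect on these seven states. Subgroup $k$ receives reward $z_k(s)$ and will have a kernel with $P^kz_k=z_k$. Its state values are then $z_k/(1-\gamma)$.

At $e_\pm$, both subgroups stay. At $y_a$, only subgroup $j$ moves, and at $h_\pm$, only subgroup $j-1$ moves. If $k$ is the subgroup that moves at $s$, choose its next-state law so that

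$$P^kz_k(s)=z_k(s),\qquad P^kz_{j+1}(s)=z_{j+1}(s)+\frac{1-\gamma}{\gamma x_k}\{z_{j+1}(s)-\bar z(s)\},\tag{S5}$$

where $\bar z=x_{j-1}z_{j-1}+x_jz_j$.

This is possible for $\gamma$ near one if $(z_k,z_{j+1})(s)$ is interior to the convex hull of the seven points $(z_k,z_{j+1})(s')$. We check both cases.

- For $k=j$, the hull contains $\pm(1,1)$ and $\pm(1-\varepsilon)(1,-1)$. Its interior therefore contains $[-\lambda,\lambda]^2$, which covers the states $y_a$.
- For $k=j-1$, the hull contains $\pm(1,1)$ and $\pm(\lambda,-\lambda)$. Its interior therefore contains $\pm(1-\varepsilon)(1,1)$, which covers the states $h_\pm$.

By (S5), the pooled kernel $\bar P$ satisfies $z_{j+1}=(1-\gamma)\bar z+\gamma\bar Pz_{j+1}$. The pooled state values are thus $z_{j+1}/(1-\gamma)$.

Add an initial state from which action $a$ leads to $y_a$ with reward zero. Multiply all rewards by $1-\varepsilon$ and apply Lemma 4. The true fits $F_j$ have period six, and the mixed clustering of population $j$ has fit $F_{j+1}$. Hence $H(F_{j+1})\ge H(F_j)$ for some $j$.

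The mixed cluster chooses action $j+1$, which is wrong for both subgroups. The regret is

$$\frac{2\gamma(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon},$$

which can be made arbitrarily close to 2. For $K>2$, add fixed subgroups of small total mass and leave them separate. ∎

### S.1.5 Proof of Theorem 3

**Existence.** Set $H=-1$ unless there are $K$ clusters, all of size at least $p_0$. In that case set

$$H=\sum_{l\ne l'}q_lq_{l'}\|Q_{x_l}-Q_{x_{l'}}\|.$$

The true clustering scores $w(p)$. For $l\ne l'$,

$$\|Q_{x_l}-Q_{x_{l'}}\|\le\sum_{k,k'}x_{lk}x_{l'k'}\|Q^k-Q^{k'}\|+e(x_l)+e(x_{l'}).$$

Summing and using (S4) gives

$$H\le w(p)-\sum_lq_l\,w(x_l)\Big\{q_l-\frac{2\gamma}{1-\gamma}(1-q_l)\Big\}.$$

The expression in braces is positive when $\gamma<p_0/(2-p_0)$. Every maximizer therefore has $w(x_l)=0$ for all $l$. Each of its clusters contains only subgroups with the same optimal Q-function, so its regret is zero.

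**Nonexistence.** Let $\psi$ be a small positive rational multiple of $\pi$. Put $\phi=(2\pi-\psi)/K$ and $z_j=e^{-ij\phi}$, and define $x\in(0,1)$ by

$$x\sin(\psi/2)=(1-x)\sin(\phi/2)=:h.$$

Place mass $x$ at each of $z_{j-K+1},\dots,z_{j-1}$ and mass 1 at $z_j$. Pool the mass at $z_{j-K+1}$ with mass $1-x$ from $z_j$, and take $z'=z_{j+1}$. This produces the same arrangement with $j$ increased by one.

After a rotation, $z'=1$ and the two pooled points are $e^{-i\psi}$ and $e^{i\phi}$. The right side of (5) is $4\gamma h$. The left side is

$$|x(1-e^{-i\psi})+(1-x)(1-e^{i\phi})|=4h\sin\{(\phi+\psi)/4\}.$$

As $\psi\to0$, the last sine tends to $\sin\{\pi/(2K)\}$ and all normalized masses tend to $1/K$. The sequence $z_j$ is periodic, so for small $\psi$ these moves form a cycle. Apply Lemma 2. ∎

### S.1.6 Proof of Theorem 4

**Part (a).** Consistent criteria can ignore the new information. For the converse, take the finite family of populations in Step 2 of Section S.1.3. We change the reward laws so that every cluster used in that step has $\sigma^2\equiv1/4$.

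Fix one population. Let $x$ be the composition of its mixed cluster, and let $V^k$ and $V_x$ be the maxima of $Q^k$ and $Q_x$ over actions. At a pair $(s,a)$, put

$$Y_k=\gamma(V_x-V^k)(S_+)-(Q_x-Q^k)(s,a),\qquad\kappa=\frac{\sum_kx_k\mathbb E_kY_k^2}{2\sum_kx_k\operatorname{Var}_kY_k},$$

where the moments are taken under $P^k(\cdot\mid s,a)$. The denominator is positive. Indeed, some $V_x-V^k$ with $x_k>0$ is nonconstant, and the kernels of Lemmas 4 and 5 give positive probability to both a maximizer and a minimizer of it.

Give subgroup $k$ the random reward

$$R=\tau\{Q^k(s,a)-\gamma V^k(S_+)\}+Z,$$

where $Z\in\{-\tfrac12,\tfrac12\}$ and $\mathbb E(Z\mid s,a,S_+)=-\tau\kappa(Y_k-\mathbb E_kY_k)$. For a small $\tau>0$ common to the family, this defines a valid law with $|R|\le1$. All mean rewards and Q-functions are multiplied by $\tau$.

In a pure cluster the Bellman residual is $Z$, whose mean square is $1/4$. In the mixed cluster it is $Z+\tau Y_k$ for a member of subgroup $k$. Its mean square is

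$$\tfrac14-2\tau^2\kappa\sum_kx_k\operatorname{Var}_kY_k+\tau^2\sum_kx_k\mathbb E_kY_k^2=\tfrac14.$$

The enlarged fits therefore still form a cycle.

**Part (b).** Choose an odd $n\geq5$ so large that $\vartheta=\pi/4+\pi/(2n)$ satisfies $\sin\vartheta<\gamma\cos(\pi/n)$. Put $\omega=e^{2\pi i/n}$. The states are an initial state $o$ and the elements of $\mathbb Z_n$, and the actions are the elements of $\mathbb Z_n$.

Let $\kappa\ne0$ be a complex number chosen below, and put $e_a=\omega^{-2a}\bar\kappa/|\kappa|$. For $|z|=1$ and $|1-\zeta|\le\sin\vartheta$, say that an MDP has *form $(z,\zeta)$* if the following hold.

- At $s\in\mathbb Z_n$, every action pays $\operatorname{Re}(\zeta z\omega^s)$ and moves to $s+X$. The law of $X$ has full support and satisfies $\gamma\mathbb E\omega^X=1-\zeta$.
- At $o$, action $a$ pays $\operatorname{Re}\{(\kappa-\gamma\zeta/4)z^2e_a\}$. It moves to $s$ with probability $n^{-1}\{1+\tfrac12\operatorname{Re}(\zeta ze_a\omega^{-s})\}$.

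Such a law for $X$ exists because $(1-\zeta)/\gamma$ is interior to the convex hull of the $n$th roots of unity. After the first step, $\mathbb E\omega^{S_1}=\zeta ze_a/4$. The Bellman equation gives

$$Q(s,a)=\operatorname{Re}(z\omega^s),\qquad Q(o,a)=\operatorname{Re}(\kappa z^2e_a).$$

After action $a$, the discounted state law has mass $\gamma$ on $\mathbb Z_n$. Its first Fourier coefficient there is

$$\gamma(1-\gamma)\sum_{t\ge0}(1-\zeta)^t\,\zeta ze_a/4=\gamma(1-\gamma)ze_a/4.$$

All coefficients at frequencies other than $0,\pm1$ vanish. Thus neither the Q-function nor the visitation law depends on $\zeta$.

Now put $\lambda=-\omega$, $\zeta_1=e^{i\vartheta}\cos\vartheta$ and $\zeta_2=\bar\zeta_1$, and define $x$ by $(1-x)/x=2\sin(\pi/n)$. Then $|1-\zeta_1|=\sin\vartheta$ and $(1-x)\zeta_2/(x\zeta_1)=\bar\omega-1$. With $\zeta'=x\zeta_1+(1-x)\zeta_2$, the last identity is equivalent to

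$$x\zeta_1+(1-x)\zeta_2\lambda=\zeta'\lambda^2.$$

Choose $\kappa$ to solve

$$\kappa\{\lambda^4-x-(1-x)\lambda^2\}=\frac\gamma4\{x\zeta_1(\lambda^4-1)+(1-x)\zeta_2(\lambda^4-\lambda^2)\}.$$

The coefficient of $\kappa$ is nonzero because $|x+(1-x)\lambda^2|<1$. The right side equals $\gamma x\zeta_1(\lambda^2-1)(1-\lambda)/4\ne0$, so $\kappa\ne0$.

These two equations say that pooling the forms $(\lambda^{j-1},\zeta_1)$ and $(\lambda^j,\zeta_2)$ with weights $x$ and $1-x$ gives the form $(\lambda^{j+1},\zeta')$. Let population $j$ consist of these two MDPs, with masses proportional to $x$ and 1. Rescale the rewards and apply Lemma 4. The true fits, including the ratios, have period $2n$, and a mixed clustering of each population has the true fit of the next.

For the form $(\lambda^j,\zeta)$, the unscaled value of action $a$ at $o$ is $|\kappa|\cos\{4\pi(j-a)/n\}$. Its unique maximizer is $a\equiv j\pmod n$, so only the true clustering has zero regret. Finally, every kernel gives positive probability to every state of $\mathbb Z_n$, and $V_x-V^k$ is nonconstant there. The construction in part (a) therefore also equalizes the squared residuals. ∎

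## S.2 Auxiliary Results and Proofs

**Lemma 3.** Suppose the conditions of Theorem 1 hold. Whenever each $u^i$ equals a centroid, some $Q\in\mathcal Q$ has $\widehat\Phi=0$ for all $f$.

For a global solution, assign each individual to a nearest centroid. Let $(\hat m,\hat\pi)$ be the resulting clustering and centroid policies. Then $W(\hat m,\hat\pi)\ge W(m,\pi)-o_p(1)$ for every fixed $(m,\pi)$, and the true average value of the solution is $\bar J(\hat m,\hat\pi)+o(1)$.

*Proof.* For cluster $l$, consider the map sending $Q$ to the average of $R+\gamma Q(S_+,\pi_l)$ over the cluster's transitions from each pair $(s,a)$. Set its value to zero at unvisited pairs. This is a contraction of the ball of radius $(1-\gamma)^{-1}$ into itself. Using the fixed points as slices proves the first claim.

Let $\widehat\Phi^i$ be the Bellman moment of individual $i$ alone, and put

$$\xi=\frac1N\sum_i\sup|\widehat\Phi^i-\mathbb E\widehat\Phi^i|.$$

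The supremum is over all tabular $Q,f,\pi$ obeying the bounds in Assumption 2. Each moment is a linear combination, with bounded coefficients, of finitely many sample means. These are the means of $\mathbf 1\{(S,A,S_+)=(s,a,s')\}$ and $R\,\mathbf 1\{(S,A)=(s,a)\}$. Exponential mixing gives each of them variance $O(1/T)$, so $\mathbb E\xi=O(T^{-1/2})$.

For an admissible triple, let $\delta$ be the average distance from $u^i$ to its nearest centroid. By the Lipschitz condition, rounding changes $\widehat\Phi$, the initial-state average in (4), and the true average value by at most $L\delta$, for a constant $L$.

Take $Q\in\Omega$, and test it against the weights with slices $\pm d_{M_{x_l}}^{\pi_l}/\bar d$. Applying (1) in each pooled MDP gives

$$\Big|\frac{1-\gamma}N\sum_i\mathbb E_\nu Q_i(S,\pi_i)-\sum_lq_lJ_{x_l}(\pi_l)\Big|\le\alpha+\xi+2L\delta.\tag{S6}$$

The first term of (4) lies in $[-1,1]$, and triples with zero penalty are admissible. A global solution therefore eventually has penalty at most 3, so $\delta\le\sqrt{3/\mu}$.

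Compare it with a triple of zero penalty that implements $(m,\pi)$, with $m$ rounded to multiples of $1/N$. Inequality (S6) and the continuity of $W$ complete the proof. ∎

**Lemma 4.** Fix $\mathcal S$, $\mathcal A_0$, $\gamma$ and $\varepsilon\in(0,1)$. For $\theta\in(0,1)$, put $\beta=\theta/(2|\mathcal S|)$. Let $P_0$ be the kernel that stays put with probability $1-\theta$ and otherwise draws a uniform state. Given an MDP on $\mathcal S\times\mathcal A_0$, add an action $b$ with

$$P(\cdot\mid s,b)=\frac{P_0(\cdot\mid s)-\beta\bar P(\cdot\mid s)}{1-\beta},\qquad r(s,b)=-1+\frac\varepsilon2-\frac{\beta\,\bar r(s)}{1-\beta},$$

where bars denote averages over $\mathcal A_0$. This extension commutes with pooling and has the following properties.

(a) The law $P(\cdot\mid s,b)$ has full support, and $P(s\mid s,b)\ge1-\theta$. One behavior policy makes all extended MDPs satisfy Assumption 1 with the same $\bar d$.

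(b) For small enough $\theta$, every MDP with $\|r\|\le1-\varepsilon$ has $|r(s,b)|\le1$, and $b$ is suboptimal by at least $\varepsilon/4$ at every state. The optimal Q-function is unchanged on $\mathcal A_0$, and its values at $b$ are a fixed continuous function of its values on $\mathcal A_0$.

*Proof.* The extension is affine in $(P,r)$, so it commutes with pooling. The claims about the kernel follow from $\beta<\theta/|\mathcal S|$.

Let the behavior policy choose $b$ with probability $1-\beta$, and otherwise a uniform action in $\mathcal A_0$. Its state kernel is $P_0$ in every extended MDP. This kernel has a uniform stationary law and mixes geometrically, which proves (a).

Let $Q$ and $V$ be the optimal functions before extension. Then

$$r(s,b)+\gamma PV(s,b)=-1+\frac\varepsilon2+\frac{\gamma P_0V(s)-\beta\bar Q(s)}{1-\beta},$$

which depends only on $Q$. As $\theta\to0$, this converges to $-1+\varepsilon/2+\gamma V(s)$, uniformly over the MDPs considered. The limit is at most $V(s)-\varepsilon/2$, because $(1-\gamma)V\ge-(1-\varepsilon)$. Hence $V$ still solves the optimality equation, and (b) follows. ∎

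**Lemma 5.** Let $x$ be a probability vector. Let $Q^1,\dots,Q^K,Q'$ be functions on $\mathcal S\times\mathcal A_0$ of norm at most $1/4$, with maxima $V^1,\dots,V^K,V'$ over actions. Suppose that, for every $(s,a)$,

$$\gamma\sum_kx_k\min(V'-V^k)<Q'(s,a)-\sum_kx_kQ^k(s,a)<\gamma\sum_kx_k\max(V'-V^k).\tag{S7}$$

Then there are MDPs with $\|r^k\|\le1/2$ whose optimal Q-functions are $Q^k$ and for which $Q_x=Q'$.

*Proof.* Write the middle term of (S7) as a convex combination of the outer terms, with weight $t(s,a)\in(0,1)$ on the right one. Let $P^k(\cdot\mid s,a)$ move to a maximizer of $V'-V^k$ with probability $t(s,a)$, and to a minimizer otherwise.

Put $r^k=Q^k-\gamma P^kV^k$. Then $\|r^k\|\le1/2$ and $\mathcal T_{M^k}Q^k=Q^k$. Moreover,

$$\mathcal T_xQ'=\sum_kx_k\{Q^k+\gamma P^k(V'-V^k)\}=Q'.$$

Uniqueness of the fixed point gives $Q_x=Q'$. ∎
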